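# Near-Optimal 1-Bit Gradient Coding: Accelerated Rates and the Trade-off Between Redundancy, Stragglers and Communication

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study distributed learning of a strongly convex loss when workers straggle at random and broadcast one bit per coordinate. For $m$ samples with squared gradient norms at most $C$, the existing gradient codes guarantee a mean squared error no smaller than order $Cm^2/(\lambda^2T)$ after $T$ iterations. We give a method with the same message length whose error decays as $T^{-2}$, independently of the dimension, whenever the sample losses are convex. No smoothness constant is needed. With $n$ workers, straggler probability $p$, redundancy $d$ and strongly convex sample losses, the error is of order
$$\frac{Cm}{\lambda^2T^2}\left(\frac nd+\frac1{(1-p^d)^2}\right).$$
We prove that in high dimension no data distribution, encoder or decoder with the same storage improves on this by more than a factor $O(\log^2 n)$, or by more than a constant factor when straggling dominates. For non-convex sample losses with a strongly convex sum, we obtain the rate $\sqrt w\,T^{-2}$ in dimension $w$, up to logarithms.

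## I. INTRODUCTION

Distributed learning (DL) is slowed down by unresponsive workers, called stragglers, and by the cost of exchanging long vectors. Gradient coding (GC) addresses the first difficulty by storing each sample at several workers. The original codes recover the gradient exactly [2], while stochastic GC uses a pair-wise balanced data distribution to recover it in expectation [3].

Li and Skoglund [1] addressed both difficulties by quantizing the messages of stochastic GC to one bit per coordinate. Suppose that the loss is $\lambda$-strongly convex on $\mathbb R^w$ and that sample $i$ is stored at $d_i$ workers. Their main result [1, Theorem 1] is
$$\mathbb E\|\beta_T-\beta^*\|^2\le\frac{4C}{\lambda^2T}\left\{m^2+\frac{w-(1-p)}{1-p}\left(\frac{m^2-m}{n}+\sum_{i=1}^m\frac1{d_i}\right)\right\}.\tag{1}$$
Later work combines GC with error feedback [4], with binary cyclic codes [5], and with an optimized bit allocation [6]. The strongly convex bound in [6, Theorem 2] improves the second term in the braces but retains $4Cm^2/(\lambda^2T)$, on which redundancy has no effect. The recent analysis of compressed non-smooth optimization in [7] also gives the rate $1/T$.

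Without quantization and stragglers, local computation is known to give the rate $T^{-2}$ for convex local losses [8], [9]. In terms of the gradient bound, these guarantees are of order $Cm^2/(\lambda^2T^2)$ at best. A corresponding lower bound holds for an adversarial split of the data and a restricted class of algorithms [8]. For smooth losses, a random split reduces the number of rounds [10]. These results do not determine what a designed, redundant distribution can achieve in the setting of (1).

We answer this question with a method called 1-bit accelerated proximal GC (1-bit APGC). Our contributions are the following.

1) For convex sample losses and the data distribution of [1], we replace (1) by a dimension-free bound of order $C(n+(1-p)^{-2})\sum_i d_i^{-1}/(\lambda^2T^2)$, plus an exponentially small term (Theorem 1). A shuffled repetition code attains the rate in the abstract (Theorem 2).

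2) We prove a nearly matching lower bound for all data distributions and all message functions, with unlimited local computation (Theorem 4).

3) We show that the exponent of $T$ in (1) can be doubled even without convexity of the sample losses, at the price of a factor $\sqrt w$ and logarithms (Theorem 3).

The paper relates to earlier techniques as follows.

1) Method: The rotated sign quantizer is that of DRIVE [11]. The outer iteration is a one-message variant of accelerated DIANA [12], [13], which builds on [14], [15]. Combining Moreau envelopes with acceleration follows [8], [16], and decreasing the smoothing parameter follows [17]. Theorem 3 adapts randomized smoothing [18], [19] and repeated compression [20].

2) Analysis: The new point is that a balanced code controls the bias caused by smoothing each local loss separately. This replaces $Cm^2$ by $Cn\sum_i1/d_i$, so that redundancy reduces the leading term.

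3) Lower bound: Replication makes the inputs of the workers overlap. We embed pointer jumping on trees into convex losses and handle the overlap with the round elimination argument of Viola and Wigderson [21].

Section II states the model and Section III describes the method. Section IV contains the results and Section V concludes. The longer proofs are in the appendices.

## II. PROBLEM MODEL

Sample $i\in[m]=\{1,\dots,m\}$ has a continuously differentiable loss $L_i:\mathbb R^w\to\mathbb R$. The total loss $\hat L=\sum_iL_i$ is $\lambda$-strongly convex, and we seek
$$\beta^*=\arg\min_{\beta\in\mathcal B}\hat L(\beta),\qquad L^*=\hat L(\beta^*).\tag{2}$$
Here $\mathcal B$ is a known closed convex set, containing the initial point $\beta_0$, on which
$$\|\nabla L_i(\beta)\|^2\le C\quad\text{for all }i.\tag{3}$$
Some such set is necessary, because a strongly convex function has unbounded gradients on $\mathbb R^w$. When $\mathcal B$ contains the unconstrained minimizer, (2) is the problem of [1]. Strong convexity and (3) give, for $\beta\in\mathcal B$,
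$$\frac\lambda2\|\beta-\beta^*\|^2\le\hat L(\beta)-L^*\le\frac{Cm^2}{2\lambda}.\tag{4}$$

A scheme for $n$ workers has two stages.

1) In the **data distribution stage**, samples are assigned to workers. The assignment may be random, but it does not depend on the losses.

2) The **learning stage** has $T$ iterations. Each worker straggles with probability $p<1$, independently across workers and iterations. Each non-straggler broadcasts $\rho$ bits to all workers, computed from its own losses, the earlier broadcasts and common randomness. The output $\beta_T$ is a function of the broadcasts and the common randomness.

We keep three conventions of [1]. The cost is the communication overhead $T\rho$, the probability $p$ does not depend on the computation load, and a real scalar is sent in $\zeta$ bits with its rounding ignored. Unlike [1], we use a shared random seed and several local gradient evaluations per iteration. These evaluations are counted in Section IV.A.

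The letter $c$ denotes a sufficiently large absolute constant, which may change from line to line. The projection onto $\mathcal B$ is $\Pi$.

## III. THE PROPOSED METHOD

In the **data distribution stage**, we form blocks $\mathcal S_1,\dots,\mathcal S_N\subseteq[m]$ in one of two ways.

- **Pair-wise balanced distribution** [1], [3]. Here $N=n$ and worker $j$ stores $\mathcal S_j$. Sample $i$ lies in $d_i$ blocks, and distinct samples $i,i'$ share $d_id_{i'}/n$ blocks. We put $q=1-p$.
- **Shuffled repetition.** Here $N=n/d$ is an integer dividing $m$. The samples are split uniformly at random into $N$ blocks of size $s=md/n$, and each block is stored by its own $d$ workers. This is the fractional repetition assignment of [2] after a shuffle. We put $d_i=d$ and $q=1-p^d$.

In a given iteration, let $I_j$ indicate that some holder of block $j$ responds. In both cases the $I_j$ are independent with mean $q$. Write $\operatorname{avg}_j$ for $\frac1N\sum_{j=1}^N$, and define
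$$f_j=\sum_{i\in\mathcal S_j}\frac n{d_i}L_i,\qquad V=Cn\sum_{i=1}^m\frac1{d_i},\qquad A=1+\frac1{Nq^2}.\tag{5}$$
Then $\operatorname{avg}_jf_j=\hat L$.

The **learning stage** combines a local computation, a quantizer and an accelerated update.

*Local computation.* Given a point $y$, a parameter $\gamma>0$ and an integer $S$, a holder of block $j$ sets $a_0=0$ and computes
$$z_k=\Pi(y-\gamma a_{k-1}),\qquad a_k=\frac{k-1}{k+1}a_{k-1}+\frac2{k+1}\nabla f_j(z_k),\qquad k=1,\dots,S.\tag{6}$$
The result is $g_j=(y-\Pi(y-\gamma a_S))/\gamma$.

*Quantizer.* For each block and iteration, the common randomness supplies an independent Haar orthogonal matrix $U_j$. A worker transmits a vector $e$ by broadcasting $\operatorname{sign}(U_je)$ and $\|e\|$. Thus $\rho=w+\zeta$, exactly as in [1]. All holders of a block send the same message, and the receivers form
$$Q_j(e)=\frac{I_j}{q}\,\frac{\|e\|}{\mu_w}\,U_j^{\mathsf T}\operatorname{sign}(U_je),\tag{7}$$
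where $\mu_w$ is the mean $\ell_1$-norm of a uniform unit vector in $\mathbb R^w$.

*Epochs.* Let $\alpha=q/2$, $\nu=\alpha/6$ and $K_0=\lceil280\sqrt{768A}\rceil$. An epoch of order $r\ge0$ has $K=2^rK_0$ iterations and parameters
$$\gamma=\gamma_r=\frac{4^{-r}}{2\lambda},\qquad\tau=\frac\gamma{384A},\qquad\theta=\sqrt{\lambda\tau},\qquad S=\left\lceil\frac{16(Cm^2+V)}{\theta V}\right\rceil.\tag{8}$$
Given an input $x_0$, it starts from $x=u=v=x_0$ and $h_j=0$. In each iteration the workers compute $g_j$ at the point $y=\theta v+\nu u+(1-\theta-\nu)x$, transmit $g_j-h_j$, and update
$$\begin{aligned}
\hat g&=\operatorname{avg}_j\,[h_j+Q_j(g_j-h_j)],& h_j^+&=h_j+\alpha Q_j(g_j-h_j),\\
v^+&=v-(\tau/\theta)\hat g,& x^+&=y+\theta(v^+-v).
\end{aligned}\tag{9}$$
An independent common coin sets $u^+=x$ with probability $\nu$, and $u^+=u$ otherwise. The epoch outputs the average $\bar x$ of the values of $x$ at the start of its $K$ iterations.

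*Schedule.* Starting from $\beta_0$, run $J=\lfloor T/(2K_0)\rfloor$ epochs of order $0$, and then one epoch of each order $1,\dots,R$. Here $R$ is the largest positive integer with $2^{R+2}K_0\le T$, or $0$ if there is none. Each output is the next input, and $\beta_T$ is the projection of the final point onto $\mathcal B$. At most $T$ iterations are used, and $C$ need not be known.

## IV. THEORETICAL ANALYSIS

We treat convex sample losses first, then non-convex sample losses, and finally the lower bound.

### A. Convex sample losses

Five lemmas lead to the main bounds. The first two describe the quantizer and the data distribution, and they do not use convexity.

*Lemma 1:* For every $e$, we have $\mathbb EQ_j(e)=e$ and $\mathbb E\|Q_j(e)\|^2\le\|e\|^2/\alpha$. Consequently, for all $g,h,a$,
$$\mathbb E\|h+\alpha Q_j(g-h)-a\|^2\le(1-\alpha)\|h-a\|^2+\alpha\|g-a\|^2.\tag{10}$$

*Proof:* Let $e\ne0$. The vector $\mathbb E\,U_j^{\mathsf T}\operatorname{sign}(U_je)$ is fixed by every orthogonal map that fixes $e$, so it is parallel to $e$. Its inner product with $e/\|e\|$ is $\mu_w$, which proves unbiasedness.

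For a standard Gaussian vector $Z$, we have $\mu_w\mathbb E\|Z\|=\mathbb E\|Z\|_1=w\sqrt{2/\pi}$. Hence $\mu_w^2\ge w/2$, which gives the second moment bound. The left side of (10) is therefore at most $\|h-a\|^2+2\alpha\langle h-a,g-h\rangle+\alpha\|g-h\|^2$, and this equals the right side. ∎

Define
$$\Gamma(\beta)=\operatorname{avg}_j\|\nabla f_j(\beta)-\nabla\hat L(\beta)\|^2,\qquad G_j=\sqrt C\sum_{i\in\mathcal S_j}\frac n{d_i}.$$
By (3), $\|\nabla f_j\|\le G_j$ on $\mathcal B$.

*Lemma 2:* Under the pair-wise balanced distribution, $\Gamma\le V$ on $\mathcal B$. Under shuffled repetition, $\Gamma\le Cm^2$ on $\mathcal B$ and $\mathbb E\Gamma(\beta^*)\le V$. In both cases, $\operatorname{avg}_jG_j^2\le Cm^2+V$.

*Proof:* Put $\chi_{ij}=(n/d_i)\mathbf 1\{i\in\mathcal S_j\}-1$, so that $\operatorname{avg}_j\chi_{ij}=0$. Pair-wise balance gives $\operatorname{avg}_j\chi_{ij}\chi_{i'j}=0$ for $i\ne i'$, while $\operatorname{avg}_j\chi_{ij}^2=n/d_i-1$. Therefore
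$$\Gamma(\beta)=\sum_i\Big(\frac n{d_i}-1\Big)\|\nabla L_i(\beta)\|^2,\qquad\operatorname{avg}_jG_j^2=Cm^2+C\sum_i\Big(\frac n{d_i}-1\Big).$$
Under shuffled repetition, $G_j^2=Cm^2$. Moreover, $\nabla f_j(\beta^*)$ is $N$ times a sum of $m/N$ sample gradients drawn without replacement. Its mean is $\nabla\hat L(\beta^*)$ and its variance is at most $N^2(m/N)C=V$. ∎

For convex $f_j$, consider the Moreau envelopes
$$\phi_j(x)=\min_{z\in\mathcal B}\Big\{f_j(z)+\frac{\|z-x\|^2}{2\gamma}\Big\},\qquad\Phi_\gamma=\operatorname{avg}_j\phi_j.\tag{11}$$
We use the standard facts that $\phi_j$ is convex on $\mathbb R^w$, that its gradient is $(1/\gamma)$-Lipschitz, and that $\nabla\phi_j(x)=(x-z)/\gamma$ for the minimizer $z$ in (11).

*Lemma 3:* If $f_j$ is convex, the vector $g_j$ computed at $y$ is the slope of an affine function $\ell_j\le\phi_j$ with $\phi_j(y)-\ell_j(y)\le8\gamma G_j^2/S$.

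*Proof:* See Appendix A. ∎

*Lemma 4:* Suppose that either

- (a) every $f_j$ is convex and $\Delta\ge\sup_{\mathcal B}\Gamma$, or
- (b) every $f_j$ is $\lambda$-strongly convex and $\Delta\ge\Gamma(\beta^*)$.

For $0<\gamma\le1/(2\lambda)$, put $E_\gamma=\Phi_\gamma-L^*+\gamma\Delta$. Then, for all $x\in\mathbb R^w$,
$$E_\gamma(x)\ge\frac\lambda4\|x-\beta^*\|^2,\qquad E_\gamma(x)\ge\frac\gamma4\operatorname{avg}_j\|\nabla\phi_j(x)\|^2,\qquad E_{\gamma/4}(x)\le7E_\gamma(x).\tag{12}$$

*Proof:* See Appendix A. ∎

*Lemma 5:* Fix the blocks and assume (a) or (b) of Lemma 4. Then 1-bit APGC satisfies
$$\mathbb E\|\beta_T-\beta^*\|^2\le\frac{cA(\Delta+V)}{\lambda^2T^2}+\frac{cCm^2}{\lambda^2}e^{-qT/c}.\tag{13}$$

*Proof:* See Appendix B. ∎

*Theorem 1 (Convergence Under the Pair-Wise Balanced Distribution):* If the sample losses are convex, then 1-bit APGC satisfies, for every $T\ge1$,
$$\mathbb E\|\beta_T-\beta^*\|^2\le\frac{cC}{\lambda^2T^2}\left(n+\frac1{(1-p)^2}\right)\sum_{i=1}^m\frac1{d_i}+\frac{cCm^2}{\lambda^2}e^{-(1-p)T/c}.\tag{14}$$

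*Proof:* By Lemma 2, case (a) holds with $\Delta=V$. Apply Lemma 5. ∎

Compared with (1), the exponent of $T$ is doubled and the dimension has disappeared. When $d_i=d$ for all $i$, the whole leading term is proportional to $1/d$.

Exact pair-wise balance is restrictive. The orthogonality in the proof of Lemma 2 shows that at most $n-1$ samples can have $d_i<n$. Shuffled repetition allows arbitrarily large $m$, and it also improves the dependence on $p$.

*Theorem 2 (Convergence Under Shuffled Repetition):* Suppose that each $L_i$ is $(\lambda/m)$-strongly convex, as in convex learning with ridge regularization. If $(1-p^d)T\ge c\ln(2m)$, then 1-bit APGC satisfies
$$\mathbb E\|\beta_T-\beta^*\|^2\le\frac{cCm}{\lambda^2T^2}\left(\frac nd+\frac1{(1-p^d)^2}\right).\tag{15}$$
If the $L_i$ are only convex, the same bound holds with an additional factor $s=md/n$.

*Proof:* In the first case each $f_j$ is $\lambda$-strongly convex. Apply Lemma 5 with $\Delta=\Gamma(\beta^*)$, and average over the shuffle using Lemma 2. We have $AV=Cm(n/d+q^{-2})$, and the condition on $T$ makes the exponential term $O(Cm/(\lambda qT)^2)$. In the second case use (a) with $\Delta=Cm^2=sV$. ∎

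With logarithmic redundancy, the additional factor $s$ can be avoided.

*Corollary 1:* Let $\Lambda=1+\lceil\log_2m\rceil\le d$ and $q'=1-p^{\lfloor d/\Lambda\rfloor}$. Suppose that the sample losses are convex and $q'T\ge c\Lambda^2$. Then a scheme with the storage and message length of Theorem 2 achieves
$$\mathbb E\|\beta_T-\beta^*\|^2\le\frac{cCm}{\lambda^2T^2}\left(\frac nd+\frac1{q'^2}\right).\tag{16}$$

*Proof:* Form disjoint teams $r=0,\dots,\Lambda-1$, each with $N\lfloor d/\Lambda\rfloor$ workers and its own independent shuffle into $N=n/d$ blocks. Put $\epsilon^2=Cm(N+q'^{-2})/(\lambda T)^2$. The teams work in turn. Let $b_r\in\mathcal B$ be the output of team $r$, and let $e_r=(\mathbb E\|b_r-\beta^*\|^2)^{1/2}$.

Team $0$ runs for $\lfloor T/2\rfloor$ iterations, so $e_0\le c\sqrt m\,\epsilon$ by Theorem 2. Team $r\ge1$ runs on the losses $L_i+\frac\lambda{2m}\|\cdot-b_{r-1}\|^2$ for
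$$\left\lfloor\frac T{4\Lambda}+\frac T{12}\Big(\frac23\Big)^{\Lambda-1-r}\right\rfloor$$
iterations. The total is at most $T$.

The modified losses are $(\lambda/m)$-strongly convex and independent of the team's shuffle. By (4), they satisfy (3) with $9C$. If $z$ minimizes their sum over $\mathcal B$, the optimality conditions at $z$ and $\beta^*$ give $2\|z-\beta^*\|^2\le\langle b_{r-1}-\beta^*,z-\beta^*\rangle$. Hence (15) yields
$$e_r\le\tfrac12e_{r-1}+c\,(3/2)^{\Lambda-1-r}\epsilon.$$
Since $2^{\Lambda-1}\ge m$, summing the geometric series gives $e_{\Lambda-1}\le c\epsilon$. ∎

We now count the computation. By (8), a worker evaluates its local gradient at most $(1+Cm^2/V)T^2$ times in total. Under (14) or (15), a small mean squared error $\delta$ is reached in $O(\sqrt{AV/(\lambda^2\delta)})$ iterations. This takes $O(A(Cm^2+V)/(\lambda^2\delta))$ evaluations, which is $O(Cm^2/(\lambda^2\delta))$ when $Nq^2\ge1$ and $V\le Cm^2$.

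The bound (1) needs at least $4Cm^2/(\lambda^2\delta)$ iterations, each with one evaluation. In this regime, the saving in communication therefore does not increase the order of the guaranteed computation.

### B. Non-convex sample losses

The bound (1) requires convexity only of $\hat L$. In this generality we replace the Moreau envelope by averaging over a small ball, which commutes with summation over the samples.

*Theorem 3 (Convergence Without Convexity of the Sample Losses):* Use either data distribution, let $T\ge2$, and put
$$G^2=Cm^2+V,\qquad r_T=\frac{cG\sqrt w\,\ln^4T}{\lambda q^2T^2}.$$
Suppose that (3) holds within distance $r_T$ of $\mathcal B$. Then a scheme with $\rho=w+\zeta$ achieves
$$\mathbb E\|\beta_T-\beta^*\|^2\le\frac{c\,(Cm^2+V)\sqrt w\,\ln^4T}{\lambda^2q^2T^2}.\tag{17}$$

*Proof:* See Appendix C. ∎

The neighborhood only ensures that (3) holds wherever gradients are evaluated. Its radius tends to zero as $T$ grows.

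### C. A lower bound for all schemes

The next theorem covers every scheme of Section II. The workers may know their losses completely and compute without limit. Their messages may be much longer than $w$ bits.

*Theorem 4 (Lower Bound):* Let $1\le s\le m/2$ and $w\ge c\,m\,(T\ln2n)^5\ln(2\rho)$. Let $\mathcal B$ be the ball of radius $m\sqrt C/(2\lambda)$ about the origin. Consider any scheme in which each worker stores at most $s$ samples. For every integer $k\in[2s,m]$, there are $(\lambda/m)$-strongly convex losses satisfying (3) for which
$$\mathbb E\|\beta_T-\beta^*\|^2\ge\frac{Cm^2}{c\lambda^2k\,\big[1+T\ln\big(1+4n(1-p)s/k\big)\big]^2}.\tag{18}$$

*Proof:* See Appendix D. ∎

*Corollary 2:* Under the conditions of Theorem 4, suppose that $d=ns/m$ is a positive integer and $(1-p^d)T\ge1$. Then the worst-case error of every scheme is at least
$$\frac1{c\ln^2(2n)}\cdot\frac{Cm}{\lambda^2T^2}\left(\frac nd+\frac1{(1-p^d)^2}\right).\tag{19}$$
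If $nd(1-p)^2\le1$, the factor $\ln^2(2n)$ can be removed.

*Proof:* The choice $k=2s$ gives the term $n/d$ in (19). For $q=1-p^d$ we have
$$\tfrac12\min\{1,d(1-p)\}\le q\le d(1-p).$$
If $d(1-p)>1$, then $q^{-2}\le4\le2n/d$ and (19) follows. Otherwise, $k=m$ gives the lower bound $Cm/(c\lambda^2q^2T^2)$, with no logarithm. Finally, $nd(1-p)^2\le1$ implies both $d(1-p)\le1$ and $n/d\le q^{-2}$. ∎

Both terms of (15) are therefore necessary. The first is caused by limited storage and persists without stragglers. The second is caused by iterations in which no copy of a sample is available. In high dimension, replacing 1-bit messages by full-precision vectors can reduce the worst-case error by at most a factor $O(\ln^22n)$.

## V. CONCLUSIONS

The $1/T$ guarantee of 1-bit gradient coding can be improved to $1/T^2$ with the same storage and message length. For strongly convex sample losses, Theorems 2 and 4 determine the high-dimensional minimax error as a function of redundancy and straggler probability, up to a factor $O(\ln^22n)$.

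Our constants are large and have not been optimized, and we report no experiments. We do not know whether the logarithmic gap can be closed, or whether a dimension-free rate $T^{-2}$ is possible for non-convex sample losses.

## APPENDIX A

*Proof of Lemma 3:* Put $z_{S+1}=\Pi(y-\gamma a_S)$, $\psi_0=0$ and
$$\psi_k(z)=\sum_{l=1}^kl\left[f_j(z_l)+\langle\nabla f_j(z_l),z-z_l\rangle+\frac{\|z-y\|^2}{2\gamma}\right].$$
The vector $a_k$ is the average of the $\nabla f_j(z_l)$ with weights $l$. Hence $\|a_k\|\le G_j$, and $z_{k+1}$ minimizes $\psi_k$ over $\mathcal B$. With $\delta=z_{k+1}-z_k$, strong convexity gives
$$\psi_{k-1}(z_{k+1})\ge\min_{\mathcal B}\psi_{k-1}+\frac{k(k-1)}{4\gamma}\|\delta\|^2.$$
The projection defining $z_k$ gives $\langle a_{k-1}+(z_k-y)/\gamma,\delta\rangle\ge0$. The $k$-th bracket, evaluated at $z_{k+1}$, is therefore at least $\phi_j(y)-2G_j\|\delta\|+\|\delta\|^2/(2\gamma)$. Combining these bounds,
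$$\min_{\mathcal B}\psi_k-\min_{\mathcal B}\psi_{k-1}\ge k\phi_j(y)-2kG_j\|\delta\|+\frac{k(k+1)}{4\gamma}\|\delta\|^2\ge k\phi_j(y)-4\gamma G_j^2.$$
Summing over $k$ yields
$$\frac2{S(S+1)}\min_{\mathcal B}\psi_S\ge\phi_j(y)-\frac{8\gamma G_j^2}{S+1}.$$
The weighted average of the linearizations is an affine minorant of $f_j$. Its envelope, defined as in (11), is convex and lies below $\phi_j$. At $y$, this envelope has gradient $g_j$ and value equal to the left side above. Take $\ell_j$ to be its tangent at $y$. ∎

*Proof of Lemma 4:* Let $z_j$ attain $\phi_j(x)$, and put $\delta_j=\nabla f_j(\beta^*)-\nabla\hat L(\beta^*)$. Set $\mu=0$ in case (a) and $\mu=\lambda$ in case (b). Since $\langle\nabla\hat L(\beta^*),z_j-\beta^*\rangle\ge0$,
$$f_j(z_j)\ge f_j(\beta^*)+\langle\delta_j,z_j-\beta^*\rangle+\frac\mu2\|z_j-\beta^*\|^2.$$
The $\delta_j$ average to zero, so
$$\operatorname{avg}_j\langle\delta_j,z_j-\beta^*\rangle=\operatorname{avg}_j\langle\delta_j,z_j-x\rangle\ge-\gamma\Delta-\operatorname{avg}_j\frac{\|z_j-x\|^2}{4\gamma}.$$
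Consequently,
$$E_\gamma(x)\ge\operatorname{avg}_j\left[\frac\mu2\|z_j-\beta^*\|^2+\frac{\|z_j-x\|^2}{4\gamma}\right].\tag{20}$$
This proves the second inequality in (12). It also proves the first in case (b), because $1/(4\gamma)\ge\lambda/2$. Using the same points $z_j$ in the envelopes with parameter $\gamma/4$ gives the third:
$$E_{\gamma/4}(x)\le E_\gamma(x)+\frac3{2\gamma}\operatorname{avg}_j\|z_j-x\|^2\le7E_\gamma(x).$$

It remains to prove the first inequality in case (a). Let $z$ minimize $\hat L+\|\cdot-x\|^2/(2\gamma)$ over $\mathcal B$, and put $\delta_j'=\nabla f_j(z)-\nabla\hat L(z)$. Convexity of $f_j$ and the optimality condition at $z$ give
$$\phi_j(x)\ge f_j(z)+\frac{\|z-x\|^2}{2\gamma}+\langle\delta'_j,z_j-z\rangle+\frac{\|z_j-z\|^2}{2\gamma}\ge f_j(z)+\frac{\|z-x\|^2}{2\gamma}-\frac\gamma2\|\delta_j'\|^2.$$
Averaging and using $\Gamma(z)\le\Delta$, we obtain
$$E_\gamma(x)\ge\frac\lambda2\|z-\beta^*\|^2+\frac\lambda2\|z-x\|^2\ge\frac\lambda4\|x-\beta^*\|^2.\qquad∎$$

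## APPENDIX B

We prove Lemma 5. Fix an epoch, and write $\Phi=\Phi_\gamma$ and $E=E_\gamma$. In Steps 1 and 2, expectations are conditional on the current state.

*Step 1: One iteration.* Take $\ell_j$ from Lemma 3, and put $\ell=\operatorname{avg}_j\ell_j$ and $D=\Phi-\ell\ge0$. Lemmas 2 and 3 and the choice of $S$ give $2D(y)\le\theta\gamma V$.

A nonnegative function $F$ on $\mathbb R^w$ with $(1/\gamma)$-Lipschitz gradient satisfies $\|\nabla F\|^2\le2F/\gamma$. Applied to the functions $\phi_j-\ell_j$, this gives
$$\operatorname{avg}_j\|\nabla\phi_j(z)-g_j\|^2\le\frac{2D(z)}\gamma\quad\text{for all }z.\tag{21}$$
Applied to $D$, together with Young's inequality and $\tau\le\gamma/4$, it gives
$$D(x^+)\le D(y)+\frac\gamma2\|\nabla D(y)\|^2+\frac{\|x^+-y\|^2}\gamma\le2D(y)+\frac\lambda4\|v^+-v\|^2.\tag{22}$$
Let $\xi=\hat g-\nabla\ell$, which has mean zero. Since $\theta^2=\lambda\tau$,
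$$\theta\langle\hat g,v^+-\beta^*\rangle\le\frac\lambda2\left(\|v-\beta^*\|^2-\|v^+-\beta^*\|^2-\|v^+-v\|^2\right),\tag{23}$$
and
$$-\theta\,\mathbb E\langle\xi,v^+-\beta^*\rangle=-\theta\,\mathbb E\langle\xi,v^+-v\rangle\le\tau\mathbb E\|\xi\|^2+\frac\lambda4\mathbb E\|v^+-v\|^2.$$
Because $x^+=\theta v^++\nu u+(1-\theta-\nu)x$ and $\ell$ is affine,
$$\Phi(x^+)=\theta\ell(\beta^*)+\nu\ell(u)+(1-\theta-\nu)\ell(x)+\theta\langle\hat g-\xi,v^+-\beta^*\rangle+D(x^+).$$
On substituting the preceding bounds, the terms in $\|v^+-v\|^2$ cancel:
$$\begin{aligned}\mathbb E\Big[\Phi(x^+)+\frac\lambda2\|v^+-\beta^*\|^2\Big]\le{}&\theta\Phi(\beta^*)+\nu\ell(u)+(1-\theta-\nu)\ell(x)\\&+\frac\lambda2\|v-\beta^*\|^2+\tau\mathbb E\|\xi\|^2+2D(y).\end{aligned}\tag{24}$$

*Step 2: Quantization and stragglers.* Let $H=\operatorname{avg}_j\|h_j-\nabla\phi_j(u)\|^2$. Independence of the blocks, Lemma 1, (21) and $\tau\le\gamma N\alpha^2/96$ give
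$$\tau\mathbb E\|\xi\|^2\le\frac\tau{N\alpha}\Big(2H+\frac{4D(u)}\gamma\Big)\le\frac{\gamma\alpha}{48}H+\frac\alpha{24}D(u).$$
Next we bound the new value $H^+$ by (10) and (21). If the coin keeps $u$, the mean of $H^+$ is at most $(1-\alpha)H+2\alpha D(u)/\gamma$. If the coin sets $u^+=x$, we write
$$h_j-\nabla\phi_j(x)=[h_j-\nabla\phi_j(u)]+[\nabla\phi_j(u)-g_j]+[g_j-\nabla\phi_j(x)],$$
and the mean is at most $3H+6(D(u)+D(x))/\gamma$. As $\nu=\alpha/6$,
$$\mathbb EH^+\le\Big(1-\frac\alpha2\Big)H+\frac{3\alpha}\gamma D(u)+\frac\alpha\gamma D(x).$$
It follows that
$$\tau\mathbb E\|\xi\|^2+\frac\gamma{24}\mathbb EH^+\le\frac\gamma{24}H+\nu D(u)+\frac\alpha{24}D(x).\tag{25}$$

*Step 3: One epoch.* Define the nonnegative potential
$$\Psi=E(x)+E(u)+\frac\lambda2\|v-\beta^*\|^2+\frac\gamma{24}H.$$
Add (24), (25) and the identity $\mathbb EE(u^+)=(1-\nu)E(u)+\nu E(x)$. Using $\ell=\Phi-D$, $\alpha/24\le1-\theta-\nu$ and $\Phi(\beta^*)\le L^*$, we obtain, conditionally on the current state,
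$$\mathbb E\Psi^+\le\Psi-\theta E(x)+\theta\gamma W,\qquad W=\Delta+V.$$
By (12), the initial potential is at most $(2+2+\frac16)E(x_0)\le5E(x_0)$. Sum over the epoch, and use convexity of $E$ and $\theta K\ge280$:
$$\mathbb EE(\bar x)\le\frac{E(x_0)}{56}+\gamma W.\tag{26}$$

*Step 4: The schedule.* Let $e_r$ be the mean of $E_{\gamma_r}$ at the point reached after all epochs of order at most $r$. Since $\Phi_\gamma\le\hat L$ on $\mathcal B$, (4) gives $E_{\gamma_0}(\beta_0)\le Cm^2/(2\lambda)+\gamma_0\Delta$. Iterating (26) then proves the case $r=0$ of
$$e_r\le56^{-J}\frac{Cm^2}{2\lambda}+2\gamma_rW.$$
For $r\ge1$, (12) and (26) give $e_r\le e_{r-1}/8+\gamma_rW$, and the bound follows by induction. Finally, (12) and $T<2^{R+3}K_0$ give
$$\mathbb E\|\beta_T-\beta^*\|^2\le\frac{4e_R}\lambda\le\frac{2Cm^2}{\lambda^2}\,56^{-J}+\frac{256K_0^2W}{\lambda^2T^2}.$$
Since $K_0\le c\sqrt A$ and $A\le2/q^2$, this is (13). ∎

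## APPENDIX C

We prove Theorem 3. In this appendix, put
$$J=\lceil\ln T\rceil,\qquad R=1+\lceil2\alpha^{-1}\ln T\rceil,\qquad K=\lfloor T/(JR)\rfloor.$$
If $K<32$, output $\beta_0$, and (17) follows from (4). Otherwise set
$$\theta=16/K,\qquad\gamma=4\theta^2/\lambda,\qquad\tau=\gamma/4,\qquad r=\gamma G\sqrt w\le r_T.$$

Let $\Phi(x)$ be the average of $\hat L$ over the ball of radius $r$ about $x$. Then $\Phi$ is convex, and $\hat L\le\Phi\le\hat L+Gr$ on $\mathcal B$. For two such balls with centers at distance $\delta$, the symmetric difference has at most $\sqrt w\,\delta/r$ times the volume of one ball. Hence $\nabla\Phi$ is Lipschitz on $\mathcal B$ with constant $G\sqrt w/r=1/\gamma$, as in [18].

We estimate $\nabla\Phi(y)$ in $R$ iterations. The holders of block $j$ let $g_j$ be the average of $\nabla f_j$ at $T$ common independent uniform points of the ball about $y$. Starting from $h_j=0$, they perform the update of $h_j$ in (9) $R-1$ times with this fixed $g_j$. They use the last iteration to form $\hat g$.

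By (10), before the last iteration we have $\mathbb E\|h_j-g_j\|^2\le G_j^2/T^2$. Thus $\hat g$ is unbiased for $\nabla\Phi(y)$. Since $T\ge R\ge1/\alpha$, its variance is at most
$$\frac{G^2}T+\frac{G^2}{\alpha T^2}\le\frac{2G^2}T.$$

An epoch now consists of $K$ updates of $(v,x)$ as in (9), with $\nu=0$ and with $v^+$ projected onto $\mathcal B$. The points $v$, $x$ and $y$ stay in $\mathcal B$. Let $\ell$ be the tangent of $\Phi$ at $y$. Then (22) holds with $D(y)=0$, and (23) remains valid after projection, so (24) holds. Summing (24) over the epoch, dividing by $\theta K=16$ and using (4), we get
$$\mathbb E\hat L(\bar x)-L^*\le\frac{\hat L(x_0)-L^*}8+\frac{17}{16}Gr+\frac{\gamma G^2}{32}\le\frac{\hat L(x_0)-L^*}8+2\gamma G^2\sqrt w.$$
Run $J$ epochs, which take at most $T$ iterations. The expected final gap is at most $G^2/(2\lambda T^2)+3\gamma G^2\sqrt w$. Since $\gamma\le c\ln^4T/(\lambda q^2T^2)$, (4) gives (17). ∎

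## APPENDIX D

We prove Theorem 4. A *tree of depth $\ell$* consists of independent uniformly random tables $\sigma_l:[M]^{l-1}\to[M]$ for $l=1,\dots,\ell$. Its path starts at the empty word $v_0$ and continues by $v_l=(v_{l-1},\sigma_l(v_{l-1}))$. Its *answer* is the last symbol of $v_\ell$.

The next lemma is a version of the result of Viola and Wigderson [21]. We include its proof to fix the parameters.

*Lemma 6:* Let $K\ge2$, $\ell\le K$ and $B\ge1$ be integers, and put $R=K(3B+1)$ and $M=2^{8K}R$. Players $1,\dots,\ell-1$ speak in turn, each sending a string of fixed length at most $B$. Player $l$ sees the earlier strings and every table except $\sigma_l$. Then any function of the strings equals the answer with probability less than $1/2$.

*Proof:* Consider more generally a protocol for $u$ independent trees of equal depth, in which player $l$ sees none of the level-$l$ tables. Suppose that its strings have length at most $bu$, and that all $u$ answers are correct with probability at least $2^{-\epsilon u}$, where $b\le3B$ and $\epsilon\le6$. We remove the first player.

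Keep the tables below the roots, and run the protocol with $R$ independent choices of the $u$ root pointers. By Jensen's inequality, all runs succeed with probability at least $2^{-\epsilon uR}$. The probability that more than $uR/K$ of these pointers repeat an earlier pointer of the same tree is at most
$$2^{uR}(R/M)^{uR/K}=2^{-7uR}\le\tfrac12\,2^{-\epsilon uR}.$$
We can therefore fix the root pointers so that they reach at least $u'=uR(1-1/K)$ distinct subtrees and all runs succeed with probability at least $2^{-\epsilon uR-1}$.

The first string is the same in all runs. Replacing it by a suitable constant multiplies the success probability by at least $2^{-bu}$. Keep $u'$ of the reached subtrees, and fix all other subtrees so that the success probability does not decrease.

The remaining players simulate all $R$ runs. This is a protocol for $u'$ independent trees of depth one less. Since $(1+bu)/(uR)\le1/K$, we may take its parameters to be
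$$b'=\frac b{1-1/K},\qquad\epsilon'=\frac{\epsilon+1/K}{1-1/K}.$$

If the lemma failed, we could start with $u=1$, $b=B$ and $\epsilon=1$. Because $(1-1/K)^{-(K-1)}<3$, the conditions $b\le3B$ and $\epsilon\le6$ persist through $\ell-1$ removals. We would then guess $u$ uniform symbols without communication, with probability at least $2^{-6u}>M^{-u}$. This is impossible. ∎

*Step 1: The losses.* Put
$$\mu=n(1-p)s/k,\qquad P=\lceil4T\ln(1+4\mu)\rceil,\qquad K=4P,\qquad B=nT\rho,$$
and take $M$ from Lemma 6. Let $r=\lceil16K^3\ln M\rceil$. For each $l\le K$, choose unit vectors $e_v\in\mathbb R^r$, indexed by $v\in[M]^l$, whose pairwise inner products have absolute value at most $1/(2K)$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

A *chain* has variables $x_1,\dots,x_K\in\mathbb R^r$, a tree of depth $K$, and the convex *links*
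$$\psi_1=-\langle e_{v_1},x_1\rangle,\qquad\psi_l=\max\Big\{0,\ \max_{v\in[M]^{l-1}}\big[\langle e_v,x_{l-1}\rangle-\langle e_{(v,\sigma_l(v))},x_l\rangle-\eta\big]\Big\}\quad(2\le l\le K).$$
Link $l$ depends on the tree only through $\sigma_l$. The constants are
$$a=\Big\lfloor\frac mk\Big\rfloor\frac{\sqrt C}{4\sqrt K},\qquad\eta=\frac{2a}{\lambda K(K+1)}.$$
Take $k$ chains, indexed by $\mathbb Z_k$, with independent trees and disjoint coordinates. Since $K\le cT\ln2n$, the assumption on $w$ ensures that $kKr\le w$.

Divide the samples in a fixed way into $k$ *types* of size $\lfloor m/k\rfloor$, also indexed by $\mathbb Z_k$. Leftover samples have no type and no links. Draw independent uniform $\omega_1,\dots,\omega_K\in\mathbb Z_k$, and give link $l$ of chain $h$ to type $\omega_l+h$. Define
$$L_i(\beta)=\frac\lambda{2m}\|\beta\|^2+\frac{\sqrt C}{4\sqrt K}\sum_{\text{links }\psi\text{ of the type of }i}\psi(\beta).\tag{27}$$
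Each type owns exactly one link at each level. A subgradient of a level-$l$ link has parts of norm at most one at levels $l-1$ and $l$. The sum in (27) is therefore $2\sqrt K$-Lipschitz, and all subgradients of $L_i$ on $\mathcal B$ have norm at most $\sqrt C$. We restore differentiability in Step 4.

*Step 2: The minimizer.* On each chain, the total loss is $\frac\lambda2\sum_l\|x_l\|^2+a\sum_l\psi_l$. We claim that its minimizer is
$$x_l^*=\eta(K+1-l)\,e_{v_l}.\tag{28}$$
At this point and for $l\ge2$, the bracket in $\psi_l$ vanishes for $v=v_{l-1}$. For every other $v$, it is at most $2K\eta/(2K)-\eta=0$. Thus $t_l(e_{v_{l-1}},-e_{v_l})$ is a subgradient of $\psi_l$ for every $t_l\in[0,1]$.

Choose $t_l=(\lambda\eta/a)\sum_{i=l}^K(K+1-i)$. Then $t_1=1$, $t_{K+1}=0$, and
$$\lambda\eta(K+1-l)-at_l+at_{l+1}=0\qquad(1\le l\le K).$$
These are the optimality conditions, which proves (28). Unused coordinates are zero at the minimizer. Its squared norm is at most $kK^3\eta^2\le Cm^2/(4\lambda^2kK^2)$, so it lies in $\mathcal B$.

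*Step 3: Progress along a chain.* Fix the data distribution, the other randomness of the scheme, and one chain. A worker *holds* a level if it stores a sample of the type that owns this link. The types along the chain are independent and uniform, and each worker stores at most $s$ types.

Set $F_0=1$. Label a message of iteration $t$ by the least level $l\ge F_{t-1}$ that its sender does not hold, or by $K+1$ if there is none. Let $F_t$ be the largest label in iteration $t$, with $F_t=F_{t-1}$ if nobody responds.

If $F_T>P$, then for some $j\ge1$ the levels $1,\dots,P$ split into $j$ consecutive nonempty intervals, held by non-stragglers of $j$ increasing iterations. We take a union bound over the intervals, iterations and workers. Using $s/k\le1/2$ and $\binom Tj(4\mu)^j\le(1+4\mu)^T$,
$$\begin{aligned}
\Pr(F_T>P)&\le\sum_{j=1}^P\binom{P-1}{j-1}\binom Tj\big(n(1-p)\big)^j\Big(\frac sk\Big)^P\\
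&\le(1+4\mu)^T\sum_{j=1}^P\binom{P-1}{j-1}4^{-j}2^{-(P-j)}=\frac13(1+4\mu)^T\Big(\frac34\Big)^P\le\frac13.
\end{aligned}\tag{29}$$

*Step 4: The error.* Condition also on the stragglers, the $\omega_l$ and the trees of the other chains, and suppose that $F_T\le P$. The labels are now fixed, while the tree of the chosen chain is still uniform.

A message with label $l$ is computed without $\sigma_l$, and all messages of earlier iterations have labels at most $l$. Hence a player who sees every table except $\sigma_l$, together with the messages of smaller labels, can produce all messages with label $l$. These have total length at most $B$.

For $P<\ell\le2P$, fix the tables at levels greater than $\ell$. The transcript is then generated by a protocol as in Lemma 6. Thus no function of it identifies $v_\ell$ with probability $1/2$ or more.

By (28), distinct candidates for $x_\ell^*$ are at distance at least $2P\eta$. An estimate with error less than $P\eta$ would therefore identify $v_\ell$. Together with (29), this shows that the error of $\beta_T$ in the variable $x_\ell$ is at least $P\eta$ with probability at least $1/3$. Summing over these $P$ levels and the $k$ chains,
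$$\mathbb E\|\beta_T-\beta^*\|^2\ge\frac{kP^3\eta^2}3\ge\frac{Cm^2}{c\lambda^2kP^2}.\tag{30}$$

Finally, convolve the links with a smooth probability density of arbitrarily small support. This makes the losses differentiable and preserves convexity, the Lipschitz bounds and the dependence of each loss on the tables. Steps 3 and 4 still show that the output is far from the point (28). By strong convexity, the new minimizer is arbitrarily close to that point, so (30) persists with a larger $c$.

The expectation in (30) includes the random choice of the losses. Some fixed choice therefore satisfies (18). ∎
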